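# A short convergence proof for the iterative complex factorization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative complex factorization (ICF) algorithm of Zhou and Guan (2019) solves the ridge systems that arise in Bayesian variable selection regression. Their main theorem says that ICF converges for a suitable relaxation parameter, and their proof computes the iteration matrix and its spectrum in closed form. We show that this computation is unnecessary. One substitution turns ICF into a Richardson iteration whose preconditioner is the real part of a Hermitian positive definite matrix. Convergence then follows in a few lines from the spectral theorem for real symmetric matrices. One further identity, not needed for the theorem, recovers the exact range and the optimal value of the relaxation parameter.

**Keywords:** Cholesky decomposition, complex factorization, preconditioning, Richardson iteration, ridge regression.

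## 1 Introduction

Fitting the Bayesian variable selection regression of Guan and Stephens (2011) by Markov chain Monte Carlo requires a new ridge estimate at every step. The Cholesky factor of the unpenalized Gram matrix is cheap to maintain along the chain, but the penalty keeps changing. Zhou and Guan (2019) designed ICF to solve the penalized system using only the unpenalized factor. This note gives a shorter and more elementary proof of their convergence theorem, with no added hypothesis.

### 1.1 The linear system and notation

Let $R$ be a real upper triangular $p\times p$ matrix, $\Sigma$ a diagonal matrix with positive diagonal entries, and $z\in\mathbb R^p$. In the application $R^tR=X^tX$ for a design matrix $X$. We allow $R$ to be singular. The system to be solved is
$$
A\hat\beta=z,\qquad A=R^tR+\Sigma^2. \tag{1}
$$
The matrix $A$ is symmetric positive definite, so $\hat\beta$ is unique and $A$ has a symmetric positive definite square root $A^{1/2}$. We write $^t$ for the transpose, $^*$ for the conjugate transpose, and $\operatorname{Re}$ for the entrywise real part.

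### 1.2 The algorithm and the convergence theorem

Put
$$
H=(R+i\Sigma)^*(R+i\Sigma),\qquad S=R^t\Sigma-\Sigma R .
$$
Expanding the product gives
$$
H=A+iS. \tag{2}
$$
For a real relaxation parameter $\omega$, the ICF update is
$$
\beta^{(k+1)}=\operatorname{Re}\left[(1-\omega)\beta^{(k)}+\omega H^{-1}\big(iS\beta^{(k)}+z\big)\right]. \tag{3}
$$
Since $\beta^{(1)}$ is always real, we lose nothing by taking $\beta^{(0)}$ real. Theorem 2 of Zhou and Guan (2019) asserts that (3) converges to $\hat\beta$ for some $\omega\in(0,1]$.

Section 2 reviews the existing proof and gives the new one. Section 3 derives the sharp constants, and Section 4 comments on the scope of the argument.

## 2 Convergence of the iterative complex factorization

### 2.1 Existing arguments

The only earlier proof that we know of is the original one, which has five steps.

1. Split $H^{-1}H=I$ into two real matrix equations and solve them for the imaginary part of $H^{-1}$.
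2. Apply the Woodbury identity to write the iteration matrix as $I-\omega\big(I+(A^{-1}S)^2\big)^{-1}$.
3. Show that $A^{-1}S$ is similar to a skew-symmetric matrix, so that its eigenvalues have the form $\pm i\eta$ with $\eta\ge0$.
4. Evaluate the Hermitian form of $H$ at a complex eigenvector to obtain $\eta<1$.
5. Invoke the spectral radius criterion for general stationary iterations.

The proof below does without these steps. It keeps from the original the positive definiteness of $H$ and the device of rescaling by $A^{1/2}$.

Its other ingredients are classical. An update of the form $\beta\mapsto\beta+\omega P(z-A\beta)$ is a preconditioned version of the iteration of Richardson (1911). Writing a splitting method in this form, and analysing it through eigenvalues, is textbook practice (Saad, 2003, Chap. 4). The positive definiteness of $\operatorname{Re}(H^{-1})$ is also known. Dai et al. (2022) use it in an equivalent form in their study of the inversion formula behind step 1, which they trace to Frobenius. Our contribution is the observation that these facts alone settle the convergence of ICF. We prove everything we need from them.

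### 2.2 ICF is a Richardson iteration

The idea is to eliminate $S$ from (3) *before* taking the real part.

**Proposition 1.** *The matrix $H$ is invertible, $P=\operatorname{Re}(H^{-1})$ is symmetric positive definite, and the update (3) is*
$$
\beta^{(k+1)}=\beta^{(k)}+\omega P\big(z-A\beta^{(k)}\big). \tag{4}
$$

*Proof.* The triangular matrix $R+i\Sigma$ is invertible, because each of its diagonal entries has positive imaginary part. Hence $H$ is Hermitian positive definite, and so is $H^{-1}$. Therefore $P$ is symmetric, and $x^tPx=\operatorname{Re}(x^*H^{-1}x)>0$ for every real $x\neq0$.

Substituting $iS=H-A$ turns the bracket in (3) into $\beta^{(k)}+\omega H^{-1}(z-A\beta^{(k)})$. Everything here except $H^{-1}$ is real, which gives (4). ∎

### 2.3 ICF converges for every sufficiently small relaxation parameter

**Theorem 2** (Zhou and Guan). *There is $\omega_0>0$, depending only on $R$ and $\Sigma$, such that for every $\omega\in(0,\omega_0)$, every $z$ and every starting point, the iterates (3) converge geometrically to $\hat\beta$. In particular, this holds for some $\omega\in(0,1]$.*

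*Proof.* Let $e^{(k)}=A^{1/2}(\beta^{(k)}-\hat\beta)$. Then $z-A\beta^{(k)}=-A^{1/2}e^{(k)}$, so (4) becomes
$$
e^{(k+1)}=(I-\omega M)\,e^{(k)},\qquad M=A^{1/2}PA^{1/2}. \tag{5}
$$
Like $P$, the matrix $M$ is symmetric positive definite. It therefore has an orthonormal eigenbasis with eigenvalues $0<\lambda_1\le\dots\le\lambda_p$. In this basis, each step multiplies the $j$-th coordinate of the error by $1-\omega\lambda_j$. All these factors lie in $(-1,1)$ when $0<\omega<\omega_0:=2/\lambda_p$. ∎

This completes the proof of the main theorem. It does not depend on anything that follows.

## 3 The same argument gives the sharp constants

### 3.1 The admissible and optimal relaxation parameters

Zhou and Guan also express the admissible range of $\omega$, the rate of convergence and the best $\omega$ through the eigenvalues of $A^{-1}S$ (their equations (18)–(20)). We recover these formulas by writing the real part of a matrix as the average of the matrix and its conjugate.

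**Proposition 3.** *Let $\eta_1\le\dots\le\eta_p$ be the moduli of the eigenvalues of $A^{-1}S$. Then $\eta_j<1$ and $\lambda_j=1/(1-\eta_j^2)$ for all $j$. ICF converges to $\hat\beta$ from every starting point if and only if*
$$
0<\omega<2(1-\eta_p^2).
$$
*For $\omega>0$, the iteration matrix $I-\omega PA$ has spectral radius*
$$
\max\left\{1-\frac{\omega}{1-\eta_1^2},\ \frac{\omega}{1-\eta_p^2}-1\right\},
$$
*which is smallest at*
$$
\omega^\star=2\left(\frac1{1-\eta_1^2}+\frac1{1-\eta_p^2}\right)^{-1}\in(0,1].
$$

*Proof.* Let $K=iA^{-1/2}SA^{-1/2}$, so that $A^{-1/2}HA^{-1/2}=I+K$ by (2). Thus $K$ is Hermitian. It is also similar to $iA^{-1}S$, so $K^2$ has eigenvalues $\eta_j^2$.

The entries of $K$ are purely imaginary, so the entrywise conjugate of $(I+K)^{-1}$ is $(I-K)^{-1}$. Hence
$$
M=\operatorname{Re}\left[(I+K)^{-1}\right]=\tfrac12\left[(I+K)^{-1}+(I-K)^{-1}\right]=(I-K^2)^{-1}. \tag{6}
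$$
Since $M$ is positive definite, $\eta_j<1$ and $\lambda_j=1/(1-\eta_j^2)\ge1$.

By (5), the error tends to zero from every starting point exactly when $|1-\omega\lambda_j|<1$ for all $j$, that is, when $0<\omega<2/\lambda_p$. The matrix $I-\omega PA$ is similar to $I-\omega M$, so for $\omega>0$ its spectral radius is $\max\{1-\omega\lambda_1,\ \omega\lambda_p-1\}$. The maximum of a falling line and a rising line is least where they cross, here at $\omega=2/(\lambda_1+\lambda_p)\le1$. ∎

### 3.2 No single relaxation parameter suits all systems

The dependence of $\omega_0$ on the system cannot be removed. For real $c$, take
$$
\Sigma=I,\qquad R=\begin{pmatrix}1&2c\\0&1\end{pmatrix}.
$$
Then $\det H=4$, and
$$
A=\begin{pmatrix}2&2c\\2c&2+4c^2\end{pmatrix},\qquad
P=\frac14\begin{pmatrix}2+4c^2&-2c\\-2c&2\end{pmatrix},\qquad PA=(1+c^2)I .
$$
Each step multiplies the error by $1-\omega(1+c^2)$, so any fixed $\omega>0$ fails once $c$ is large.

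## 4 Discussion

The proof of Theorem 2 uses no formula for the real or imaginary part of $H^{-1}$, and it never uses the skew-symmetry of $S$. It applies equally to any real symmetric positive definite $A$ and any Hermitian positive definite $H$, with $iS$ read as $H-A$ in (3). Convergence for small $\omega$ is thus a consequence of positivity alone.

The particular choice of $H$ governs the cost and the speed. Its triangular factors make each step cheap, and (6) shows what is gained by taking the real part. At $\omega=1$, the update without the real part multiplies the rescaled error by $K(I+K)^{-1}$, which is of first order in $K$. Averaging with the conjugate cancels the odd part and leaves $-K^2(I-K^2)^{-1}$, which is of second order.

Like the original theorem, our results concern a fixed $\omega$. We make no claim about the adaptive choice of $\omega$ that Zhou and Guan use in practice.

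## References

Dai, Z., Lim, L.-H., and Ye, K. (2022). "Complex matrix inversion via real matrix inversions." arXiv:2208.01239.

Guan, Y. and Stephens, M. (2011). "Bayesian variable selection regression for genome-wide association studies and other large-scale problems." *The Annals of Applied Statistics*, 5(3): 1780–1815.

Richardson, L. F. (1911). "The approximate arithmetical solution by finite differences of physical problems involving differential equations, with an application to the stresses in a masonry dam." *Philosophical Transactions of the Royal Society of London, Series A*, 210: 307–357.

Saad, Y. (2003). *Iterative Methods for Sparse Linear Systems*. SIAM, 2nd edition.

Zhou, Q. and Guan, Y. (2019). "Fast model-fitting of Bayesian variable selection regression using the iterative complex factorization algorithm." *Bayesian Analysis*, 14(2): 573–594. Statement and equation numbers refer to arXiv:1706.09888.
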